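# Sharp Step-Size Conditions for the Anchored Alternating CQ Algorithm for Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Zhu and Tan showed that an anchored alternating CQ algorithm converges strongly for solvable split equality problems when a common, non-increasing step size stays in a compact subinterval of $(0,\min\{\|A\|^{-2},\|B\|^{-2}\})$. Assuming only that a least-squares solution exists, we prove strong convergence for two step-size sequences of bounded variation with positive limits below $2/\|A\|^2$ and $2/\|B\|^2$. The constant 2 is optimal. For non-increasing anchoring weights, we give a necessary and sufficient condition under which bounded variation can be dropped. Step sizes that do not converge can destroy convergence for any prescribed weights. They become harmless when the weights are suitably tied to them, and this gives a variant that needs no operator norms.

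**Keywords:** split equality problem; alternating CQ algorithm; strong convergence; optimal step size; Halpern iteration

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2,\mathcal H_3$ be real Hilbert spaces. Given nonempty closed convex sets $C\subseteq\mathcal H_1$, $Q\subseteq\mathcal H_2$ and nonzero bounded linear operators $A:\mathcal H_1\to\mathcal H_3$, $B:\mathcal H_2\to\mathcal H_3$, the split equality problem (SEP) asks for
$$u\in C,\quad v\in Q\quad\text{with}\quad Au=Bv.\tag{1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [1], for which Byrne [2] devised the CQ algorithm. In the multiple-sets SEP, $C$ and $Q$ are finite intersections.

We study the iteration
$$\begin{cases}u_{n+1}=P_C\big(t_na+(1-t_n)(u_n-\rho_nA^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big(t_nb+(1-t_n)(v_n+\sigma_nB^*(Au_{n+1}-Bv_n))\big).\end{cases}\tag{2}$$
For $t_n=0$ it is the alternating CQ algorithm of Moudafi [3], which converges weakly on solvable problems for monotone step sizes satisfying
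$$\varepsilon<\rho_n=\sigma_n<\min\{\|A\|^{-2},\|B\|^{-2}\}-\varepsilon.\tag{3}$$
He, Zhu and Tan [4] added the anchors $a,b$, in the manner of Halpern [5]. Their parameter $\alpha_n$ is our $1-t_n$, and they require
$$t_n\in(0,1),\qquad t_n\to0,\qquad \sum_n t_n=\infty.\tag{4}$$
We call such weights *admissible*. Their main theorem gives strong convergence when (1) is solvable, (3) holds and $\{\rho_n\}$ is non-increasing.

Other strongly convergent methods for (1) use Tikhonov regularization [6] or simultaneous updates with self-adaptive step sizes [7]. Yu and Wang [8] gave alternating methods that need no operator norms. Under (3), Moudafi's algorithm is an alternating proximal method with positive proximal terms, a class analyzed in [9,10]. For larger steps these terms lose positivity. The constant 2 is classical for successive over-relaxation [11] and for its projected form on an orthant [12]. However, we know of no convergence theorem for (2), with general convex sets, that lets the step sizes stay above $1/\|A\|^2$ and $1/\|B\|^2$.

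The following condition on the weights turns out to be decisive:
$$\text{there is }c_0>0\text{ such that}\quad \frac1{t_n}\le c_0\Big(\frac1{t_l}+n-l\Big)\quad\text{for all }n\ge l\ge0.\tag{R}$$

**Remark 1.** *Condition (R) holds for $t_n=(n+2)^{-\vartheta}$ with $0<\vartheta\le1$. It fails for the admissible weights $t_n=1/((n+3)\log(n+3))$.*

Suppose that $\|Au-Bv\|$ attains its minimum on $C\times Q$. We prove the following.

1. Let the weights be admissible, $\rho_n\to\rho\in(0,2/\|A\|^2)$ and $\sigma_n\to\sigma\in(0,2/\|B\|^2)$. Then (2) converges strongly to a weighted projection of $(a,b)$ if the step sizes have bounded variation, or if (R) holds (Theorem 1).
2. If the weights are tied to the step sizes through a slowly vanishing regularization parameter, the step sizes may vary freely in compact subsets of these intervals, or be found by backtracking (Theorem 2).
3. The constant 2 is optimal, and no admissible weights guarantee convergence under (3) alone (Theorem 3).
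4. For non-increasing admissible weights, (R) is necessary and sufficient for dropping bounded variation in the first statement (Theorem 4).

The convergence results also cover finite systems of split equalities. The Lyapunov function of [3,4] is indefinite in the new range. We repair it by adding a multiple of the squared residual, and under (R) we let this multiple grow with $n$.

Section 2 collects the lemmas, Section 3 proves the four theorems, and Section 4 concludes.

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $K$ satisfies
$$\langle P_Ky-y,\,P_Ky-x\rangle\le0\qquad(x\in K).\tag{5}$$
We write $y_+=\max\{y,0\}$. Maxima and minima of vectors are taken coordinatewise.

**Lemma 1** ([13])**.** *Let $\alpha_n\ge0$, $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\gamma_n\le0$. If $\alpha_{n+1}\le(1-\delta_n)\alpha_n+\delta_n\gamma_n$ for all large $n$, then $\alpha_n\to0$.*

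**Lemma 2.** *Let $V_n,\beta_n\ge0$, $0<\epsilon_n\to0$, $\sum\epsilon_n=\infty$ and $\sum\beta_n<\infty$. If $(1+\epsilon_n-\beta_n)V_{n+1}\le V_n+o(\epsilon_n)$, then $V_n\to0$.*

**Proof.** Take $n_0$ with $\beta_n<1$ for $n\ge n_0$. The products $\pi_n=\prod_{j=n_0}^{n-1}(1-\beta_j)$ have a positive limit. Since $(1+\epsilon_n)(1-\beta_n)\le1+\epsilon_n-\beta_n$, we get $(1+\epsilon_n)\pi_{n+1}V_{n+1}\le\pi_nV_n+o(\epsilon_n)$. Now apply Lemma 1. □

**Lemma 3.** *Let $L$ be a bounded linear operator between Hilbert spaces and $\Phi(x)=\frac12\|Lx\|^2$. Let $S$ be the set of minimizers of $\Phi$ on a closed convex set $K$, let $p\in S$, and put $\varphi=\Phi-\Phi(p)$. Then*
$$\varphi(x)\ge\tfrac12\|L(x-p)\|^2\qquad(x\in K).\tag{6}$$
*If $\gamma>0$ and $\langle\xi,x-p\rangle\le0$ for all $x\in S$, then*
$$\omega(\mu):=\sup_{x\in K}\big\{\langle\xi,x-p\rangle-\gamma\|x-p\|^2-\mu\varphi(x)\big\}\to0\qquad(\mu\to\infty).$$

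**Proof.** Optimality of $p$ gives $\langle Lp,L(x-p)\rangle\ge0$ on $K$, which is (6). Taking $x=p$ shows $\omega\ge0$.

Suppose that the expression in braces is at least $\eta>0$ at points $x_j\in K$, with $\mu_j\to\infty$. Then $\{x_j\}$ is bounded and $\varphi(x_j)\to0$. By weak lower semicontinuity, a weak cluster point $\bar x$ lies in $S$. But $\langle\xi,\bar x-p\rangle\ge\eta$, a contradiction. □

The last lemma is needed only for Theorem 4. Turning a vector through many small projections is an idea taken from Hundal [14]. Here we change the metric between turns so that the vector grows.

**Lemma 4.** *Let $0<\rho'<\rho''<1$ and $R>0$. There are positive integers $q,J,\tau$, a linear map $T:\mathbb R^q\to\mathbb R^J$, and a function $\rho:[0,\tau)\to\{\rho',\rho''\}$, constant on each interval $[l,l+1)$ with $l$ an integer, with the following property. If $P$ is the projection onto the even-numbered coordinates, then the solution of*
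$$\big(I+(1-\rho(s))P\big)\dot u=-\rho(s)T^*(Tu)_+,\qquad u(0)=e_1,\tag{7}$$
*satisfies $\|u(\tau)\|>R$.*

**Proof.** Choose an integer $\nu\ge2$ such that, with $\psi=\pi/(2\nu)$,
$$\Gamma:=\Big(\frac{2-\rho'}{2-\rho''}\Big)^{1/2}\cos^{2\nu}\psi>1.$$
Choose an integer $r\ge1$ with $\Gamma^r>R$, and put $q=2r+1$ and $J=2r\nu$.

We construct a polygon that starts at $e_1$ and makes $2r$ turns. Turn $i$ uses $\rho=\rho''$ if $i$ is odd and $\rho=\rho'$ if $i$ is even. Put $M=I+(1-\rho)P$, and let $\hat e_i,\hat e_{i+1}$ be $e_i,e_{i+1}$ normalized in the norm $\|x\|_M=\langle Mx,x\rangle^{1/2}$. The turn starts at a point $\beta\hat e_i$ with $\beta>0$. For $l=1,\dots,\nu$, its vertices and their normals are, respectively,
$$\beta\cos^l\psi\,\big(\cos(l\psi)\hat e_i+\sin(l\psi)\hat e_{i+1}\big),\qquad M\big(\sin(l\psi)\hat e_i-\cos(l\psi)\hat e_{i+1}\big).$$
Number the vertices $\zeta_0=e_1,\zeta_1,\dots,\zeta_J$. Let $w_k,\rho_{(k)},M_k$ be the normal, parameter and matrix belonging to $\zeta_k$. Each pair of turns multiplies the length by $\Gamma$, so $\zeta_J=\Gamma^re_q$. Moreover, for some $\beta_k>0$,
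$$\zeta_{k-1}-\zeta_k=\beta_kM_k^{-1}w_k,\quad\langle w_k,M_k^{-1}w_k\rangle=1,\quad\langle w_k,\zeta_k\rangle=0,\quad\langle w_k,\zeta_j\rangle\le0\ \ (j\ge k).\tag{8}$$
Within a turn, these relations follow from the addition formulas for sine and cosine. For the last one, note also that the vertices after turn $i$ are nonnegative combinations of $e_{i+1},e_{i+2},\dots$.

For a large integer $\Lambda$, define $(Tu)_k=\Lambda^{-k}\langle w_k,u\rangle$. The map
$$u\mapsto T^*(Tu)_+=\sum_{j=1}^J\Lambda^{-2j}\langle w_j,u\rangle_+w_j$$
is monotone and Lipschitz. Let $[0,\tau)$ consist of $J$ consecutive stages, where stage $k$ has length $\Lambda^{2k+1}$ and $\rho(s)=\rho_{(k)}$. Measuring $s$ from the start of stage $k$, put
$$\bar u(s)=\zeta_k+\exp(-\rho_{(k)}\Lambda^{-2k}s)(\zeta_{k-1}-\zeta_k).$$
By (8), the terms with $j<k$ vanish at $\bar u$, and $M_k\dot{\bar u}=-\rho_{(k)}\Lambda^{-2k}\langle w_k,\bar u\rangle_+w_k$. Hence $\bar u$ satisfies the differential equation in (7) up to an error $O(\Lambda^{-2k-2})$.

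By monotonicity, $\|u-\bar u\|_{M_k}$ grows by at most $O(1/\Lambda)$ during the stage. At its end, $\|\bar u-\zeta_k\|=O(e^{-\rho'\Lambda})$. Induction on $k$ gives $u(\tau)\to\zeta_J$ as $\Lambda\to\infty$. □

## 3. Main Results

We treat finite systems of split equalities, since the proofs are the same. Let $C_i$ be a nonempty closed convex subset of a real Hilbert space $X_i$, for $1\le i\le m$. For each $e$ in a finite set, fix indices $i(e)<j(e)$, a Hilbert space $Z_e$ and bounded linear operators $A_e:X_{i(e)}\to Z_e$, $B_e:X_{j(e)}\to Z_e$. We seek
$$x=(x^1,\dots,x^m)\in K:=\prod_iC_i\quad\text{with}\quad A_ex^{i(e)}=B_ex^{j(e)}\ \text{ for all }e.\tag{9}$$
Define
$$\mathbf Ax=(A_ex^{i(e)})_e,\qquad\mathbf Bx=(B_ex^{j(e)})_e,\qquad L=\mathbf A-\mathbf B,\qquad\Phi(x)=\tfrac12\|Lx\|^2.$$
Let $S=\operatorname{argmin}_K\Phi$. This is the solution set of (9) whenever (9) is solvable. The operator $D=\mathbf A^*\mathbf A+\mathbf B^*\mathbf B$ is block diagonal, and we denote its blocks by $D_i$.

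Let $f_i:X_i\to X_i$ be contractions with constant $c_f<1$, as in the viscosity method [15], and put $f(x)=(f_i(x^i))_i$. Given $x_0$, step sizes $\rho_n^i>0$ and weights $t_n^i\in(0,1)$, compute for $i=1,\dots,m$ in turn
$$\begin{cases}g_n^i=\nabla_i\Phi(x_{n+1}^1,\dots,x_{n+1}^{i-1},x_n^i,\dots,x_n^m),\\ x_{n+1}^i=P_{C_i}\big(t_n^if_i(x_n^i)+(1-t_n^i)(x_n^i-\rho_n^ig_n^i)\big).\end{cases}\tag{10}$$
Algorithm (2) is the case of two blocks, one equation, $f\equiv(a,b)$ and $t_n^i=t_n$. There $D_1=A^*A$ and $D_2=B^*B$.

Both convergence theorems rest on two inequalities. Fix $p\in S$. For $n\ge1$, so that $x_n\in K$, put
$$d_n=x_{n+1}-x_n,\qquad z_n=x_n-p,\qquad\varphi_n=\Phi(x_n)-\Phi(p),$$
$$W_n=\operatorname{diag}(1/\rho_n^i),\qquad h_n^i=\frac{t_n^i}{(1-t_n^i)\rho_n^i}\big(x_{n+1}^i-f_i(x_n^i)\big).$$
Applying (5) in each block gives
$$\langle W_nd_n+g_n+h_n,\,x_{n+1}-x\rangle\le0\qquad(x\in K).\tag{11}$$
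We have $L^*L=D-\mathbf A^*\mathbf B-\mathbf B^*\mathbf A$, and $\mathbf B^*\mathbf A$ is strictly block lower triangular. Therefore
$$g_n=L^*Lx_n-\mathbf B^*\mathbf Ad_n=L^*Lx_{n+1}-\mathbf A^*\mathbf Ad_n+L^*\mathbf Bd_n.$$
The first expression yields $\langle g_n,d_n\rangle=\varphi_{n+1}-\varphi_n-\frac12\langle Dd_n,d_n\rangle$. Taking $x=x_n$ in (11), we obtain the usual descent inequality
$$\varphi_{n+1}-\varphi_n+\langle(W_n-\tfrac12D)d_n,d_n\rangle+\langle h_n,d_n\rangle\le0.\tag{12}$$
For the second expression, observe that
$$\langle Lx_{n+1}+\mathbf Bd_n,Lz_{n+1}\rangle=\varphi_{n+1}+\tfrac12\|Lz_{n+1}+\mathbf Bd_n\|^2-\tfrac12\|\mathbf Bd_n\|^2.$$
Taking $x=p$ in (11), we obtain
$$\langle(W_n-\mathbf A^*\mathbf A)d_n,z_{n+1}\rangle+\varphi_{n+1}+\langle h_n,z_{n+1}\rangle\le\tfrac12\|\mathbf Bd_n\|^2.\tag{13}$$

**Theorem 1.** *Let $S\ne\emptyset$, let $t_n^i=t_n$ be admissible, and let $\rho_n^i\to\rho^i>0$ with $\rho^i\|D_i\|<2$ for every $i$. Assume one of the following:*

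*(i) $\sum_n|\rho_{n+1}^i-\rho_n^i|<\infty$ for every $i$;*

*(ii) $\{t_n\}$ satisfies (R).*

*Put $W=\operatorname{diag}(1/\rho^i)$. Then the sequence (10) converges strongly to the unique $p\in S$ such that*
$$\langle W(f(p)-p),x-p\rangle\le0\qquad(x\in S).\tag{14}$$

**Proof.** In the norm $\langle Wx,x\rangle^{1/2}$, the map $f$ followed by the projection onto $S$ is a contraction. Its fixed point is the unique solution of (14).

Put $\xi=W(f(p)-p)$ and $\epsilon_n=t_n/(1-t_n)$. Below, $n$ is large, and $o(\cdot)$ and $O(\cdot)$ denote bounds that do not involve the iterates. Choose $\delta>0$ with $W-\frac12D\succeq\delta I$ and $W_n-\frac12D\succeq\delta I$, and fix
$$k\ge\max\big\{1,\ \|\mathbf A+\mathbf B\|^2/(8\delta),\ 2\|D\|/\delta\big\}.$$

*Step 1: auxiliary parameters.* The numbers
$$s_n=\min_{0\le l\le n}\Big(\frac1{t_l}+n-l\Big)\quad\text{satisfy}\quad 1\le s_n\le\frac1{t_n},\quad s_{n+1}\le s_n+1.\tag{15}$$
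Condition (R) says exactly that $\inf_ns_nt_n>0$.

In case (i), set $\overline W_n=W_n$ and $k_n=k$. In case (ii), set $\overline W_n=W$ and $k_n=k+\eta_ns_n$, where $\eta_n=\sup_{l\ge n}\|W_l-W\|\downarrow0$. Put $E_n=W_n-\overline W_n$ and $b_n=\|\overline W_{n+1}-\overline W_n\|$. In both cases,
$$\sum b_n<\infty,\qquad k_{n+1}-k_n\le\tfrac12,\qquad k_n\epsilon_n\to0,\qquad\|E_n\|^2/k_n=o(\epsilon_n).\tag{16}$$
Indeed, in case (ii) we have $k_{n+1}-k_n\le\eta_n$, $k_nt_n\le kt_n+\eta_n$ and $\|E_n\|^2/k_n\le\eta_n/s_n\le c_0\eta_nt_n$.

*Step 2: the Lyapunov function.* Let $M_n=\overline W_n-\mathbf A^*\mathbf A$ and
$$V_n=\tfrac12\langle M_nz_n,z_n\rangle+k_n\varphi_n.$$
Although $M_n$ may be indefinite, Young's inequality gives
$$\langle M_nz,z\rangle=\langle(\overline W_n-\tfrac12D)z,z\rangle-\tfrac12\langle Lz,(\mathbf A+\mathbf B)z\rangle\ge\tfrac\delta2\|z\|^2-k\|Lz\|^2.$$
By (6), there is therefore a constant $c_1$ such that
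$$\tfrac\delta4\|z_n\|^2\le V_n\le c_1\|z_n\|^2+k_n\varphi_n.\tag{17}$$

Add $k_n$ times (12) to (13). Use the identity
$$2\langle M_nd_n,z_{n+1}\rangle=\langle M_nz_{n+1},z_{n+1}\rangle-\langle M_nz_n,z_n\rangle+\langle M_nd_n,d_n\rangle$$
and the bound $\|\mathbf Bd_n\|^2-\langle M_nd_n,d_n\rangle\le\|D\|\|d_n\|^2\le\frac{k_n\delta}2\|d_n\|^2$. This gives
$$\begin{aligned}V_{n+1}-V_n\le{}&-\tfrac12\varphi_{n+1}-\tfrac{3k_n\delta}4\|d_n\|^2+\tfrac{b_n}2\|z_{n+1}\|^2-\langle h_n,z_{n+1}\rangle\\&+\|E_n\|\|d_n\|\|z_{n+1}\|+k_n\|h_n\|\|d_n\|.\end{aligned}$$
Applying Young's inequality to the last two terms, we get
$$V_{n+1}-V_n\le-\tfrac12\varphi_{n+1}-\tfrac\delta4\|d_n\|^2+\Big(\frac{b_n}2+\frac{\|E_n\|^2}{k_n\delta}\Big)\|z_{n+1}\|^2+\frac{k_n}\delta\|h_n\|^2-\langle h_n,z_{n+1}\rangle.\tag{18}$$

*Step 3: the anchoring terms.* We have $h_n=\epsilon_nW_n(x_{n+1}-f(x_n))$, where
$$x_{n+1}-f(x_n)=\big[z_{n+1}-(f(x_{n+1})-f(p))\big]+\big[f(x_{n+1})-f(x_n)\big]-\big[f(p)-p\big].$$
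Since $k_n\epsilon_n\to0$, it follows that
$$k_n\|h_n\|^2\le o(\epsilon_n)\big(1+\|z_{n+1}\|^2+\|d_n\|^2\big).$$
Put $\gamma=(1-c_f)\delta/3$. Since $f$ contracts each block and $W_n\succeq\delta I$, we also have
$$-\langle h_n,z_{n+1}\rangle\le\epsilon_n\Big(-3\gamma\|z_{n+1}\|^2+O(1)\|d_n\|\|z_{n+1}\|+\langle\xi,z_{n+1}\rangle+o(1)\|z_{n+1}\|\Big).$$
Insert these bounds in (18), and use
$$\epsilon_n\|d_n\|\|z_{n+1}\|\le\epsilon_n^{1/2}\|d_n\|^2+\epsilon_n^{3/2}\|z_{n+1}\|^2,\qquad\|z_{n+1}\|\le1+\|z_{n+1}\|^2.$$
The terms $o(1)\|d_n\|^2$ are absorbed by $-\frac\delta4\|d_n\|^2$. The terms $o(\epsilon_n)\|z_{n+1}\|^2$, which by (16) include the one containing $E_n$, are absorbed by $-\gamma\epsilon_n\|z_{n+1}\|^2$. Hence
$$V_{n+1}-V_n\le-\tfrac12\varphi_{n+1}+\tfrac{b_n}2\|z_{n+1}\|^2+\epsilon_n\big(\langle\xi,z_{n+1}\rangle-2\gamma\|z_{n+1}\|^2\big)+o(\epsilon_n).$$

*Step 4: convergence.* Lemma 3 with $\mu=1/(4\epsilon_n)$, together with (17), yields
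$$V_{n+1}-V_n\le-\tfrac14\varphi_{n+1}-\gamma\epsilon_n\|z_{n+1}\|^2+\tfrac{2b_n}\delta V_{n+1}+o(\epsilon_n).$$
Since $\epsilon_nk_{n+1}\to0$, the upper bound in (17) shows that the first two terms on the right have sum at most $-(\gamma/c_1)\epsilon_nV_{n+1}$. Thus
$$\Big(1+\frac\gamma{c_1}\epsilon_n-\frac{2b_n}\delta\Big)V_{n+1}\le V_n+o(\epsilon_n).$$
Lemma 2 gives $V_n\to0$, and (17) gives $x_n\to p$. □

**Corollary 1.** *Suppose that the set $S$ of minimizers of $\|Au-Bv\|$ on $C\times Q$ is nonempty. Let $\{t_n\}$ be admissible, and let the positive step sizes satisfy $\rho_n\to\rho\in(0,2/\|A\|^2)$ and $\sigma_n\to\sigma\in(0,2/\|B\|^2)$. If both sequences have bounded variation, or if (R) holds, then (2) converges strongly to the minimizer over $S$ of*
$$\rho^{-1}\|u-a\|^2+\sigma^{-1}\|v-b\|^2.$$

**Remark 2.** *Bounded monotone sequences have bounded variation, so Theorem 1 contains both Theorem 1 and Corollary 1 of [4]. Condition (i) is a summability assumption of the kind used for variable metrics [16]. Theorem 1 also covers the multiple-sets SEP: introduce one variable for each set, equate the copies of $u$, equate the copies of $v$, and link one copy of each by $Au=Bv$.*

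We next allow step sizes that do not converge. The proof adapts the principle of iterative regularization [17] to (10).

**Theorem 2.** *Let $S\neq\emptyset$, let $f\equiv a\in\prod_iX_i$, and let $0<\theta<2$. Let $0<\mu_n\to\infty$ with $\limsup(\mu_{n+1}-\mu_n)\le0$. Suppose that the step sizes lie in an interval $[\rho_-,\rho_+]\subset(0,\infty)$ and that*
$$t_n^i=\frac{\rho_n^i}{\mu_n+\rho_n^i},\qquad\rho_n^i\langle D_id_n^i,d_n^i\rangle\le\theta\|d_n^i\|^2.\tag{19}$$
*Then (10) converges strongly to $P_Sa$, and $\Phi(x_n)-\min_K\Phi=o(1/\mu_n)$.*

**Proof.** Let $p=P_Sa$ and $\delta=(1-\theta/2)/\rho_+$. By (19),
$$h_n=(x_{n+1}-a)/\mu_n,\qquad\langle(W_n-\tfrac12D)d_n,d_n\rangle\ge\delta\|d_n\|^2.$$
With $\varphi=\Phi-\Phi(p)$, define
$$F_n(x)=\mu_n\varphi(x)+\tfrac12\|x-a\|^2-\tfrac12\|p-a\|^2=\mu_n\varphi(x)+\tfrac12\|x-p\|^2-\langle a-p,x-p\rangle.$$
Lemma 3 provides numbers $0\le\omega_n\to0$ with
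$$F_n(x)\ge\tfrac{\mu_n}2\varphi(x)+\tfrac14\|x-p\|^2-\omega_n\qquad(x\in K).\tag{20}$$
Multiplying (12) and (13) by $\mu_n$ gives, for some constant $c_2>0$,
$$F_n(x_{n+1})+\delta\mu_n\|d_n\|^2\le F_n(x_n),$$
$$F_n(x_{n+1})+\tfrac12\|z_{n+1}\|^2\le c_2\mu_n\big(\|d_n\|\|z_{n+1}\|+\|d_n\|^2\big).$$
For large $n$, the second inequality implies $F_n(x_{n+1})\le c_3\mu_n^2\|d_n\|^2$ with a constant $c_3>0$. Putting $\kappa=\delta/c_3$, we deduce from the first that
$$(1+\kappa/\mu_n)F_n(x_{n+1})\le F_n(x_n).$$
Let $\eta_n=2(\mu_{n+1}-\mu_n)_+\to0$. By (20),
$$F_{n+1}(x_{n+1})=F_n(x_{n+1})+(\mu_{n+1}-\mu_n)\varphi_{n+1}\le\Big(1+\frac{\eta_n}{\mu_n}\Big)F_n(x_{n+1})+\frac{\eta_n\omega_n}{\mu_n}.$$
Hence $\alpha_n=(F_n(x_n))_+$ satisfies $\alpha_{n+1}\le(1-\kappa/(2\mu_n))\alpha_n+o(1/\mu_n)$ for large $n$. Since $\mu_n=O(n)$, Lemma 1 gives $\alpha_n\to0$. Both conclusions now follow from (20). □

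**Remark 3.** *One may take $\mu_n=(n+1)^\vartheta$ with $0<\vartheta<1$. The inequality in (19) holds whenever $\rho_n^i\|D_i\|\le\theta$. It can also be enforced without knowing any norm. Start from a trial step in a fixed compact subset of $(0,\infty)$ and halve it, recomputing $t_n^i$ and $x_{n+1}^i$, until the inequality holds. A step that has been halved exceeds $\theta/(2\|D_i\|)$, so the accepted steps are bounded away from zero.*

We return to (2) and show that the hypotheses of Corollary 1 are sharp. All the examples use a common step size, as in [4].

**Theorem 3.** *Let $\mathcal H_1=\mathcal H_2=\mathcal H_3=\mathbb R$ and $A=B=1$.*

*(a) For each constant step size $\rho_n=\sigma_n=\rho\ge2$, there are a solvable problem (1), anchors, a starting point and admissible weights for which (2) does not converge.*

*(b) Let $C=Q=\mathbb R$, $(a,b)=(1,-1)$ and $u_0=v_0=0$. For every admissible $\{t_n\}$ and all $0<\rho'<\rho''<1$, there are step sizes $\rho_n=\sigma_n\in\{\rho',\rho''\}$ for which (2) does not converge.*

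**Proof.** (a) Take $C=\mathbb R$, $Q=\{0\}$, $u_0=1$ and $v_0=b=0$. Then $u_{n+1}=t_na+(1-t_n)(1-\rho)u_n$. If $\rho>2$ and $a=0$, then $|u_n|\to\infty$ for all admissible weights.

If $\rho=2$, take $a=1$, $t_{2j}=1/(j+3)$ and $t_{2j+1}=2/(j+3)$. Then $|u_n|\le1$ and
$$u_{2j+2}=u_{2j}+\frac{1-3u_{2j}}{j+3}+O(j^{-2}).$$
By Lemma 1, $u_{2j}\to1/3$, and so $u_{2j+1}\to-1/3$.

(b) Each update is a convex combination, so the iterates stay in $[-1,1]^2$. The difference $r_n=u_n-v_n$ satisfies $r_{n+1}=(1-\rho_n)^2r_n+O(t_n)$. Hence $r_n\to0$, uniformly over all choices of step sizes. With the same uniformity,
$$\begin{aligned}u_{n+1}&=u_n-\rho_nr_n+t_n(1-v_n)+o(t_n),\\v_{n+1}&=v_n+\rho_n(1-\rho_n)r_n+t_n\big(\rho_n(1-v_n)-1-v_n\big)+o(t_n).\end{aligned}$$
Fix finitely many initial step sizes, and draw the later ones independently and uniformly from $\{\rho',\rho''\}$. Let $\bar\rho$ be their mean and $\varsigma>0$ their variance, and put
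$$\beta=\mathbb E\,\rho_n(1-\rho_n)=\bar\rho-\bar\rho^2-\varsigma>0,\qquad y_n=\mathbb E(\beta u_n+\bar\rho v_n)=(\beta+\bar\rho)\,\mathbb Ev_n+o(1).$$
Since $\rho_n$ is independent of $(u_n,v_n)$, the terms containing $r_n$ cancel, and
$$y_{n+1}=y_n-t_n\big(\varsigma+(2\bar\rho-\varsigma)\,\mathbb Ev_n\big)+o(t_n).$$
Let $c=\varsigma/(2\bar\rho-\varsigma)>0$. Lemma 1, applied to $|y_n+(\beta+\bar\rho)c|$, gives $\mathbb Ev_n\to-c$.

Thus every finite list of step sizes has a longer finite extension that ends with $v_n<-2c/3$. If the list is instead continued with a constant step, Corollary 1 gives $v_n\to0$. So it also has an extension that ends with $v_n>-c/3$. Alternating these two extensions proves the assertion. □

**Theorem 4.** *Let $\{t_n\}$ be admissible and non-increasing. The following are equivalent.*

*(a) Condition (R) holds.*

*(b) Algorithm (2) converges strongly for every solvable problem (1), all anchors and starting points, and all positive step sizes with $\rho_n\to\rho\in(0,2/\|A\|^2)$ and $\sigma_n\to\sigma\in(0,2/\|B\|^2)$.*

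*If (R) fails, the iterates can be unbounded for a solvable problem with $\|A\|^2\le2$, $B=I$ and step sizes $\rho_n=\sigma_n\in[\frac18,\frac14]$ that tend to $\frac14$.*

**Proof.** Corollary 1 shows that (a) implies (b). Suppose that (R) fails. With $s_n$ as in (15), let $l\to\infty$ along a subsequence on which $s_lt_l\to0$, and put $N=\lceil(s_l/t_l)^{1/2}\rceil$. Then
$$N\to\infty,\qquad s_l/N\to0,\qquad Nt_l\to0.\tag{21}$$

*Step 1: a finite-dimensional problem.* Fix $\frac18\le\rho'<\rho''=\frac14$ and $R>1$, and take $q,J,\tau,T,P,\rho(\cdot)$ from Lemma 4. Let
$$\mathcal H_1=C=\mathbb R^q,\qquad\mathcal H_2=\mathcal H_3=P\mathbb R^q\times\mathbb R^J,\qquad Q=P\mathbb R^q\times(-\infty,0]^J,$$
$$Au=(Pu,N^{-1/2}Tu),\qquad B=I,\qquad u_0=a=e_1,\qquad v_0=b=0.$$
On the *window* $l\le n<l+\tau N$, use $\rho_n=\sigma_n=\rho((n-l)/N)$. We claim that for all large $l$ in the subsequence, and any earlier common step sizes in $[\frac18,\frac14]$,
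$$\max_{n\le l+\tau N}\|u_n\|>R.\tag{22}$$

Suppose that (22) fails for infinitely many $l$. We consider only these $l$ and only $n\le l+\tau N$. The constants below do not depend on $l$ or $n$.

Write $v_n=(\tilde v_n,N^{-1/2}y_n)$, $r_n=Pu_n-\tilde v_n$ and $G_n=T^*(Tu_n-y_n)$. Then (2) reads
$$\begin{aligned}u_{n+1}&=t_ne_1+(1-t_n)(u_n-\rho_nr_n-\rho_nG_n/N),\\\tilde v_{n+1}&=(1-t_n)\big((1-\rho_n)\tilde v_n+\rho_nPu_{n+1}\big),\\y_{n+1}&=(1-t_n)\min\{0,(1-\rho_n)y_n+\rho_nTu_{n+1}\}.\end{aligned}\tag{23}$$
The last line gives $\|y_n\|\le\|T\|R$, so $G_n=O(1)$.

Let $\Delta_n$ be the largest absolute value of a coordinate of $(u_n-e_1,\tilde v_n)$. Since $Pe_1=0$, the first two lines give
$$\Delta_0=0,\qquad\Delta_{n+1}\le(1-t_n)\Delta_n+c/N$$
for some constant $c$. As $\{t_n\}$ is non-increasing, induction yields $\Delta_n\le c/(Nt_n)$. Also $\Delta_{n+1}\le\Delta_n+c/N$, and therefore $\Delta_n\le cs_n/N$. In particular, $u_l\to e_1$ by (21).

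It follows that replacing $t_n$ by $0$ in the first two lines of (23) causes errors $O(t_ns_n/N)$, where $t_ns_n\le1$. Hence $r_{n+1}=(1-\rho_n)^2r_n+O(1/N)$. Since $r_0=0$, we obtain
$$r_n=O(1/N),\qquad u_{n+1}-u_n=O(1/N).\tag{24}$$
Adding the same two lines and substituting $\tilde v_n=Pu_n-r_n$ gives
$$\big(I+(1-\rho_n)P\big)(u_{n+1}-u_n)=r_{n+1}-r_n-\rho_nG_n/N+O(t_ns_n/N).\tag{25}$$

On the window, $t_n=o(1/N)$ and $t_ns_n\le t_l(s_l+\tau N)\to0$. Put $\chi_n=y_n-\min\{0,Tu_n\}$, so that $G_n=T^*(Tu_n)_+-T^*\chi_n$. Every vector $w$ satisfies
$$\min\{0,w\}=\min\big\{0,(1-\rho_n)\min\{0,w\}+\rho_nw\big\}.$$
Using this with $w=Tu_{n+1}$, we find from (23) and (24) that $\|\chi_{n+1}\|\le\frac78\|\chi_n\|+O(1/N)$ on the window. As $\chi_l=O(1)$, the sum of $\|\chi_n\|$ over the window is $O(1)$.

Interpolate the points $u_n$ linearly at the times $(n-l)/N\in[0,\tau]$. By (24) these curves are uniformly Lipschitz, so a subsequence converges uniformly to a curve $u$ with $u(0)=e_1$. Sum (25) over any time interval on which $\rho(\cdot)$ is constant. The terms $r_{n+1}-r_n$ telescope to $O(1/N)$, the terms $\chi_n$ contribute $O(1/N)$, and the remaining errors contribute $o(1)$.

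The limit $u$ therefore satisfies the integral form of (7), whose solution is unique. But $\|u(\tau)\|\le R$, which contradicts Lemma 4. This proves (22).

*Step 2: a direct sum.* For $j=1,2,\dots$, apply Step 1 with $\rho'=\frac14-\frac1{8j}$ and $R=j2^j$. Choose the $j$th window after the preceding one, and so late that (22) holds and $\|T\|^2\le N$. Set $\rho_n=\frac14$ outside the windows. Then $\rho_n\to\frac14$.

Take the Hilbert direct sum of these problems. It has $\|A\|^2\le2$ and $B=I$, and $(0,0)$ is a solution. Choose $u_0=a=(2^{-j}e_1)_{j\ge1}$ and $v_0=b=0$. The algorithm acts separately on the summands. It is positively homogeneous in the anchor and starting point taken together, because the constraint sets are cones. By (22), the $j$th component of some iterate has norm greater than $j$. Hence $\{u_n\}$ is unbounded, and (b) fails. □

## 4. Conclusions

When a least-squares solution exists, the anchored alternating CQ algorithm with admissible weights converges strongly for step sizes of bounded variation whose limits lie in $(0,2/\|A\|^2)\times(0,2/\|B\|^2)$. This region cannot be enlarged in general. For non-increasing weights, bounded variation can be replaced by mere convergence exactly when (R) holds. For weights that are not monotone, (R) remains sufficient, and we have not determined the exact condition.

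## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Moudafi, A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. *J. Nonlinear Convex Anal.* **2014**, *15*, 809–818.
4. He, Y.-J.; Zhu, L.-J.; Tan, N.-N. An improved alternating CQ algorithm for solving split equality problems. *Mathematics* **2021**, *9*, 3313.
5. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
6. Shi, L.Y.; Chen, R.; Wu, Y. Strong convergence of iterative algorithms for the split equality problem. *J. Inequal. Appl.* **2014**, *2014*, 478.
7. Li, S.; Tan, B.; Zhou, Z. Self-adaptive-type CQ algorithms for split equality problems. arXiv:2011.07969, 2020.
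8. Yu, H.; Wang, F. Alternating iterative algorithms for the split equality problem without prior knowledge of operator norms. *J. Inequal. Appl.* **2020**, *2020*, 214.
9. Attouch, H.; Bolte, J.; Redont, P.; Soubeyran, A. Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's. *J. Convex Anal.* **2008**, *15*, 485–506.
10. Chen, C.; Li, M.; Liu, X.; Ye, Y. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. *Math. Program.* **2019**, *173*, 37–77.
11. Young, D.M. *Iterative Solution of Large Linear Systems*; Academic Press: New York, 1971.
12. Luo, Z.-Q.; Tseng, P. On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. *SIAM J. Control Optim.* **1991**, *29*, 1037–1060.
13. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
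14. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
15. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
16. Combettes, P.L.; Vũ, B.C. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* **2013**, *78*, 17–31.
17. Bakushinskii, A.B.; Polyak, B.T. On the solution of variational inequalities. *Soviet Math. Dokl.* **1974**, *15*, 1705–1710.
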